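# Residual Frame-Potential Sampling: Near-Optimal Tensor Designs in Quasi-Polynomial Local Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A multidomain tensor model is specified by a few small factor matrices, but the number $D$ of unknown core coefficients is exponential in its order. Cartesian samplers are cheap to design and can lose an exponential factor in mean-squared error (MSE). Independent sampling needs $D\log D$ entries in the worst case, and near-optimal design algorithms operate on $D\times D$ matrices. We show that all three costs can be avoided for arbitrary factors. Let $n$ be the total number of factor rows. For any budget $M\ge CD/\varepsilon^2$, residual frame-potential sampling (RFP) produces a design whose MSE is within $1+\varepsilon$ of the best design of any shape. The design is split into at most $M$ cells, and any requested cell is computed in time $n^{O(\log^4n)}$ without constructing the whole design. An extra factor $\log^2n$ in the budget makes this time polynomial. The proof rests on a frame-potential dichotomy: either independent sampling needs no logarithmic oversampling, or the sensing rows are nearly local in a product basis. In the second case, a sampling iteration that squares its residual can be simulated locally.

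## 1. Introduction

Deciding which entries of a tensor to measure is a basic problem in sensor placement, experimental design, and multivariate approximation. The input consists of $R$ factor matrices with $n$ rows in total. The core has $D$ unknown coefficients, and $D$ can be as large as $2^{\Omega(n)}$. A useful sampler should have small reconstruction error, use $O(D)$ measurements, and be designed from the factors without forming the full sensing system.

Greedy-FP [2], Fast Frank–Wolfe [3], and the spectral-residual continuous greedy method of Li, Xu and Xie [1] meet the last requirement. They restrict the sample to a Cartesian grid and replace the MSE by the frame potential (FP), which factorizes across modes. As [1] points out, an FP guarantee does not imply an MSE guarantee. The grid restriction is also costly: at a budget of $O(D)$ entries, every grid can be exponentially worse than the best design (Section 5).

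We develop RFP to meet the three requirements together. FP has two roles in it. A mode-wise FP statistic selects one of two sampling mechanisms. In the harder case, the FP of suitably transformed rows is reduced repeatedly, and this does control the MSE.

Our main contributions are:

1. For arbitrary factors and $M\ge CD/\varepsilon^2$, we obtain a $(1+\varepsilon)$-approximation to the minimum MSE over all designs with $M$ measurements. Each cell of the design is computed in time $n^{O(\log^4n)}$.
2. We obtain the same guarantee in polynomial time per cell when $M\ge CD\log^2n/\varepsilon^2$. The usual oversampling factor $\log D$ can be linear in $n$.
3. We prove a dichotomy between incoherence and Hamming locality for Kronecker products.
4. We give an inversion-free sampling iteration whose residual decays doubly exponentially while its batch sizes decay geometrically.

### 1.1 Related work

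FP-based sensor selection is due to Ranieri et al. [4], and its tensor form to Ortiz-Jiménez et al. [2]. The methods in [1–3] charge for modal indices. We charge for measured entries, so that grids and other designs can be compared.

For explicitly listed rows, Allen-Zhu et al. [5] obtain a $(1+\varepsilon)$-approximation at budget $O(D/\varepsilon^2)$. With repetitions, Nikolov et al. [6] and Lau et al. [7] obtain the ratio $M/(M-D+1)$. These algorithms use $D\times D$ matrices, so their cost is exponential in $n$ for high-order tensors. Leverage scores of a Kronecker product can be sampled mode by mode [8–10], but independent sampling needs $\Omega(D\log D)$ entries in the worst case. We know of no earlier method that attains a constant ratio for all factors at budget $O(D)$ with local time $D^{o(1)}$, even when the factors have bounded size.

Several ingredients have known origins. Optimality of product designs for the fractional problem is classical [11]. The inverse-trace calculation for volume sampling follows Avron and Boutsidis [12]. Lemma 4 belongs to the barrier method [13, 14]; related lower-tail bounds under fourth-moment conditions are due to Oliveira [15] and Tropp [16]. The iteration in Section 3.5 combines the squaring idea of the Newton–Schulz iteration, the fresh batches of Gross's golfing scheme [17], and squared-norm sampling [18]. Our access model is that of local computation algorithms [19], and simulating a few rounds inside a ball follows Parnas and Ron [20].

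## 2. Problem formulation

We define the sampling problem, give a lower bound for all designs, and reduce the problem to an isotropic one. Logarithms are natural unless a base is shown, and all implied constants are absolute.

### 2.1 Tensor model and entry sampling

Let $U_r\in\mathbb R^{N_r\times K_r}$, $1\le r\le R$, have full column rank and rows $(u_i^{(r)})^\top$. Set

$$n=\sum_rN_r\ge3,\qquad D=\prod_rK_r,\qquad \ell=\log(100D)=O(n).$$

Entry $(i_1,\dots,i_R)$ has sensing row $u=\bigotimes_ru^{(r)}_{i_r}$. Measuring it returns $u^\top g$ plus independent centered noise of unit variance, where $g\in\mathbb R^D$ is the vectorized core.

A design $\Omega$ is a multiset of entries. Its least-squares error is

$$\operatorname{MSE}(\Omega)=\operatorname{tr}\Big[\Big(\sum_{u\in\Omega}uu^\top\Big)^{-1}\Big],$$

which is infinite if the sum is singular. Let $\operatorname{OPT}(M)$ be the minimum over $|\Omega|\le M$. Orthonormalizing the columns of each factor turns this criterion into the error of the reconstructed tensor, so that case is also covered.

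### 2.2 Local sampling problem

A *local sampler* first preprocesses the factors. It then represents its design as a union of indexed cells, each a list of entries with multiplicities. A cell is computed from its index, the preprocessed data, and a shared random-access tape of independent random numbers. No state is kept between queries. We count real arithmetic operations and take modal eigendecompositions to be exact.

For a distribution $\xi$ on rows, write $\Sigma(\xi)=\mathbb E_\xi uu^\top$. Define

$$\mathsf a_r=\min_{\xi_r}\operatorname{tr}\Sigma(\xi_r)^{-1},\qquad \mathsf a=\prod_r\mathsf a_r,$$

where $\xi_r$ ranges over distributions on the rows of $U_r$. Each minimum is a semidefinite program of size polynomial in $n$.

**Lemma 1 (Lower bound for all designs).** $\operatorname{OPT}(M)\ge\mathsf a/M$.

*Proof.* Let $A_r=\Sigma(\xi_r)$ at a minimizer. Differentiating toward a point mass gives $u^\top A_r^{-2}u\le\mathsf a_r$ for every row of $U_r$. Hence $A=\bigotimes_rA_r$ satisfies $u^\top A^{-2}u\le\mathsf a$ for every sensing row. If a design has nonsingular Gram matrix $G$, Cauchy–Schwarz gives

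$$\mathsf a^2=(\operatorname{tr}A^{-1})^2\le\operatorname{tr}(G^{-1})\operatorname{tr}(A^{-1}GA^{-1})\le\operatorname{tr}(G^{-1})\,M\mathsf a.\qquad\square$$

### 2.3 Reduction to an isotropic pilot

Let $\pi=\bigotimes_r\pi_r$ be a product distribution on nonzero rows, with $\Sigma=\Sigma(\pi)\succ0$. For an entry in its support, set

$$\tau=u^\top\Sigma^{-1}u,\qquad x=\Sigma^{-1/2}u/\sqrt\tau,\qquad \nu(x)=\pi(x)\tau(x).$$

We use $x$ for both the entry and its unit vector. Then $x=\bigotimes_rx_r$ and $\nu=\bigotimes_r\nu_r$, with

$$\sum_{x_r}\nu_r(x_r)x_rx_r^\top=I_{K_r},\qquad \sum_x\nu(x)xx^\top=I_D,\qquad\sum_x\nu(x)=D.$$

A weighted sample is a list of pairs $(x,\omega)$, and its Gram matrix is $S=\sum\omega xx^\top$. Fix a sufficiently large absolute constant $C_1$. For $\Gamma\ge1$, a *$\Gamma$-pilot* is a random weighted sample in at most $C_1\Gamma D$ cells such that:

- **(P1)** The expected number of points is at most $C_1\Gamma D$.
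- **(P2)** The expected total weight on each $x$ is at most $C_1\nu(x)$.
- **(P3)** $\operatorname{tr}S^{-1}\le C_1D$ with probability at least $0.9$.

**Lemma 2 (Pilot refinement).** Suppose a local $\Gamma$-pilot is available for every $\pi$. Let $\gamma=\sqrt{\Gamma D/M}\le1/(80C_1)$. Then a local sampler with at most $M$ cells satisfies

$$|\Omega|\le M,\qquad\operatorname{MSE}(\Omega)\le(1+O(\gamma))\,\mathsf a/M$$

with probability at least $3/4$. The additional preprocessing and time per cell are polynomial, apart from processing the pilot's output.

*Proof.* Find $\xi_r$ with $\operatorname{tr}\Sigma(\xi_r)^{-1}\le(1+\gamma/R)\mathsf a_r$. Put $\xi=\bigotimes_r\xi_r$ and $A=\Sigma(\xi)$, and define

$$Z=\mathbb E_\xi\|A^{-1}u\|,\qquad \pi(u)=\frac{\xi(u)\|A^{-1}u\|}{Z},\qquad q(u)=\frac{ZA^{-1}u}{\|A^{-1}u\|}.$$

The distribution $\pi$ is a product. Moreover, $\mathbb E_\pi qu^\top=I$ and $\|q\|^2=Z^2\le\operatorname{tr}A^{-1}\le e^\gamma\mathsf a$.

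Take a pilot for $\pi$, and measure each pair $(x,\omega)$ exactly $\lceil\gamma M\omega/\tau(x)\rceil$ times. By (P1), (P2), and $\sum_x\nu/\tau=1$, the expected number of measurements is at most $2C_1\gamma M$. Their Gram matrix dominates $\gamma M\,\Sigma^{1/2}S\Sigma^{1/2}$. With probability at least $0.85$, there are therefore at most $40C_1\gamma M$ measurements, and their least-squares estimate $\hat g_0$ has covariance $V$ with $\operatorname{tr}(\Sigma V)\le C_1\gamma$. Condition on such a pilot.

Draw $m=M-\lfloor40C_1\gamma M\rfloor$ further entries independently from $\pi$, one per cell. With observations $y_s$, set

$$\hat g=\hat g_0+\frac1m\sum_{s=1}^mq(u_s)(y_s-u_s^\top\hat g_0).$$

For every realized design, this estimator is linear and unbiased. Conditional on $\hat g_0$, its error is an average of $m$ independent centered vectors. The Gauss–Markov theorem gives

$$\mathbb E\operatorname{MSE}(\Omega)\le\mathbb E\|\hat g-g\|^2\le\frac{Z^2}m\big(1+\operatorname{tr}(\Sigma V)\big)\le(1+O(\gamma))\frac{\mathsf a}M.$$

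By Lemma 1, $\operatorname{MSE}(\Omega)-\mathsf a/M$ is nonnegative. Markov's inequality bounds it by $O(\gamma)\mathsf a/M$ with conditional probability at least $0.9$. Finally, $0.85\cdot0.9>3/4$. $\square$

### 2.4 Two standard inequalities

Let $X_t$ be adapted symmetric matrices and $V_t$ predictable ones, with $\log\mathbb E_{t-1}e^{X_t}\preceq V_t$. Then $\operatorname{tr}\exp\sum_{s\le t}(X_s-V_s)$ is a supermartingale [21, Section 2].

Suppose $0\preceq Z_t\preceq bI$ are adapted and have dimension at most $D$. Take $X_t=\mp Z_t/b$, and use $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$. By the maximal inequality, each of the following holds for all $t$ with probability at least $1-De^{-\ell}=0.99$:

$$\sum_{s\le t}\big(\tfrac12\mathbb E_{s-1}Z_s-Z_s\big)\preceq b\ell I,\qquad\sum_{s\le t}\big(Z_s-2\mathbb E_{s-1}Z_s\big)\preceq b\ell I.\tag{1}$$

Second, if $B\Psi+\Delta=I$ and $\lambda>0$, then

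$$\operatorname{tr}(\Psi^\top\Psi+\lambda I)^{-1}\le\|B\|_F^2+\|\Delta\|_F^2/\lambda.\tag{2}$$

Indeed, $[B,\Delta/\sqrt\lambda]$ is a left inverse of $\Psi$ stacked on $\sqrt\lambda I$, and the pseudoinverse is the left inverse of least Frobenius norm.

## 3. Residual frame-potential sampling

The pilot is built from a modal statistic, independent draws, one random grid, and a short sequence of residual corrections.

We repeatedly use the following operation. Let $a(x)=\prod_ra_r(x_r)$ have nonnegative factors, with $\sum_x\nu(x)a(x)=D$. An *$a$-tilted draw* selects $x$ with probability $(1+a(x))\nu(x)/(2D)$ and assigns weight $\omega(x)=1/(1+a(x))$. This distribution is a mixture of two products. The expected weight placed on $x$ is $\nu(x)/(2D)$.

### 3.1 Modal frame-potential dichotomy

Define

$$b_r(x_r)=\sum_{y_r}\nu_r(y_r)\langle x_r,y_r\rangle^4,\qquad\beta_r=\frac1{K_r}\sum_{x_r}\nu_r(x_r)b_r(x_r)\in(0,1].$$

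Set $b(x)=\prod_rb_r(x_r)$ and $\beta=\prod_r\beta_r$. We call the instance *incoherent* if $\beta\le(12\ell)^{-3}$, and *coherent* otherwise. In the coherent case,

$$\sum_r(1-\beta_r)\le-\log\beta\le h:=3\log(12\ell)=O(\log n).\tag{3}$$

Independently in each mode, draw a set $\mathcal B_r$ of $K_r$ rows with probability $\det\sum_{y\in\mathcal B_r}\nu_r(y)yy^\top$. This is a projection determinantal distribution and can be sampled in polynomial time [22]. A row $y$ is included with probability $\nu_r(y)$. Distinct rows $y,z$ are both included with probability $\nu_r(y)\nu_r(z)(1-\langle y,z\rangle^2)$.

Let $T_r=\sum_{y\in\mathcal B_r}yy^\top$. The vectors $e_y=T_r^{-1/2}y$, $y\in\mathcal B_r$, form an orthonormal basis. Put

$$f_r=\frac{\|T_r-I\|_F^2}{K_r},\qquad d_r=\frac1{K_r}\sum_{x_r}\nu_r(x_r)\Big(1-\max_{y\in\mathcal B_r}\langle x_r,e_y\rangle^2\Big).$$

Thus $f_r$ is the relative FP excess of $\mathcal B_r$ over an orthonormal basis.

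**Lemma 3 (Modal bases).** We have

$$\mathbb Ef_r=1-\beta_r,\qquad\mathbb Ed_r\le22(1-\beta_r),\qquad\mathbb E\operatorname{tr}T_r^{-1}\le K_r^2.$$

*Proof.* Suppress $r$. Since $\|T-I\|_F^2=\sum_{y\ne z\in\mathcal B}\langle y,z\rangle^2$, its expectation is

$$\sum_{y,z}\nu(y)\nu(z)\big(\langle y,z\rangle^2-\langle y,z\rangle^4\big)=K(1-\beta).$$

For a row $x$, let $p=(\langle x,y\rangle)_{y\in\mathcal B}$ and $q=(\langle x,e_y\rangle)_{y\in\mathcal B}$. Write $\operatorname{off}$ for the off-diagonal part of a matrix. Since $\|q\|=1$,

$$1-\max_yq_y^2\le\|\operatorname{off}(qq^\top)\|_F^2\le2\|\operatorname{off}(pp^\top)\|_F^2+18\|p-q\|^2.$$

The last inequality is immediate when $\|p-q\|>1$. Otherwise it follows from $\|pp^\top-qq^\top\|_F\le3\|p-q\|$. Isotropy gives

$$\sum_x\nu(x)\|p-q\|^2=\|T^{1/2}-I\|_F^2\le\|T-I\|_F^2.$$

Using $(x^\top Tx)^2\le x^\top T^2x$, we also have

$$\sum_x\nu(x)\|\operatorname{off}(pp^\top)\|_F^2\le\operatorname{tr}T^2-\sum_{y\in\mathcal B}b(y).$$

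The right side has expectation $2K(1-\beta)$. This proves the second claim.

For a set $\mathcal A$, let $G_{\mathcal A}$ be its matrix of inner products and $\nu^{\mathcal A}=\prod_{y\in\mathcal A}\nu(y)$. By the cofactor formula and Cauchy–Binet,

$$\mathbb E\operatorname{tr}T^{-1}\le\sum_{|\mathcal A|=K-1}\nu^{\mathcal A}\det G_{\mathcal A}\sum_y\nu(y)=K\cdot K.\qquad\square$$

In the coherent case, Markov's inequality shows that with probability at least $0.97$,

$$\sum_rf_r\le100h,\qquad\sum_rd_r\le2200h,\qquad T_r\succeq\frac{I}{100n^2}\ \text{ for all }r.\tag{4}$$

### 3.2 Independent sampling for incoherent products

**Lemma 4 (Incoherent case).** If $\beta\le(12\ell)^{-3}$, then $224D$ independent $(b/\beta)$-tilted draws satisfy $S\succeq I$ with probability at least $0.99$.

*Proof.* Let $v=\sqrt{\omega(x)}\,x$ be one draw and $m=2D$. Then $\|v\|\le1$ and $\mathbb Evv^\top=I/m$. For a unit vector $z$, Hölder's inequality gives

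$$m\mathbb E\langle v,z\rangle^4=\sum_x\nu\omega\langle x,z\rangle^4\le\Big(\sum_x\nu\omega\langle x,z\rangle^8\Big)^{1/3}.$$

The last sum is at most the norm of $\sum_x\nu\omega\,x^{\otimes4}(x^{\otimes4})^\top$. This operator has the same nonzero eigenvalues as the nonnegative matrix with entries $\omega(x)\langle x,y\rangle^4\nu(y)$. The row sums of that matrix are $\omega(x)b(x)\le\beta$. By Cauchy–Schwarz, the positive linear map $\Phi(A)=m\mathbb E[(v^\top Av)vv^\top]$ therefore satisfies

$$\Phi(I)\preceq I,\qquad\Phi(zz^\top)\preceq\frac{\|z\|^2}{12\ell}I.\tag{5}$$

We construct an auxiliary process, used only in the analysis. For $H\succeq0$, define

$$J(H,v)=\frac{Hvv^\top H}{1+v^\top(H+H^2)v}.$$

This matrix has rank and trace at most one. Start with $G_0=I/12$. Given $G_{t-1}\succ0$, choose $H_t\succ0$ such that

$$H_t+\frac{H_t^2}{4m}=G_{t-1}+\frac12\mathbb E_vJ(H_t,v).\tag{6}$$

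To see that it exists, let $\varphi$ be the inverse of $s\mapsto s+s^2/(4m)$ on $[0,\infty)$. The continuous map $H\mapsto\varphi(G_{t-1}+\frac12\mathbb E_vJ(H,v))$ preserves $\{0\preceq H\preceq(\|G_{t-1}\|+1)I\}$. Brouwer's theorem gives a fixed point, which is positive definite. There are finitely many histories, so measurability is automatic.

Now reveal $v_t$, and put $J_t=J(H_t,v_t)$ and $G_t=H_t-J_t$. The Sherman–Morrison formula gives $G_t\succeq(H_t^{-1}+v_tv_t^\top)^{-1}\succ0$. Since $1/(1+s)\ge1-s$, equation (6) implies

$$G_{t-1}\preceq H_t-H_t\Lambda_tH_t,\qquad\Lambda_t=\frac1m\Big(\frac14I-\frac12\Phi(H_t+H_t^2)\Big).$$

The tangent inequality $G^{-1}\succeq2H^{-1}-H^{-1}GH^{-1}$ yields $G_{t-1}^{-1}\succeq H_t^{-1}+\Lambda_t$. Thus $G_t^{-1}\preceq G_{t-1}^{-1}-\Lambda_t+v_tv_t^\top$, and summing gives

$$S\succeq\sum_{t=1}^{112m}\Lambda_t-12I.\tag{7}$$

Equation (6) also telescopes:

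$$G_t+\frac1{4m}\sum_{s\le t}H_s^2=\frac I{12}+\sum_{s\le t}\big(\tfrac12\mathbb E_{s-1}J_s-J_s\big).$$

Apply $\Phi$, and use (1) and (5). With probability at least $0.99$, for all $t$,

$$\Phi(G_t)+\frac1{4m}\sum_{s\le t}\Phi(H_s^2)\preceq\frac16I.$$

It follows that $\Phi(H_t)=\Phi(G_t)+\Phi(J_t)\preceq I/4$ and $\sum_t\Phi(H_t^2)\preceq(2m/3)I$. Substituting in (7) gives $S\succeq(14-\frac13-12)I\succeq I$. $\square$

### 3.3 Spectral floor from a repaired grid

For the rest of this section, assume the coherent case and fix bases satisfying (4). The grid $\mathcal J=\prod_r\mathcal B_r$ has $D$ points and Gram matrix $T=\bigotimes_rT_r$. Its least eigenvalue can be exponentially small. We raise it to a quasi-polynomial level. Set

$$\alpha=\frac1{\log(100n^2)},\qquad\lambda_0=(4\ell e^{800h})^{-1/\alpha},\qquad\lambda=\frac{\lambda_0}{17\ell}.$$

Then $\lambda\le1/78$ and $\log(1/\lambda)=O(\log^2n)$.

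**Lemma 5 (Spectral floor).** Let $\theta=\operatorname{tr}(T^{-\alpha})/D$ and $a(x)=x^\top T^{-\alpha}x/\theta$. Let $Y$ be the Gram matrix of $2D$ independent $a$-tilted draws. Then $T+Y\succeq\lambda I$ with probability at least $0.98$.

*Proof.* For $s\ge1/(100n^2)$,

$$s^{-\alpha}\le1-\alpha(s-1)+8(s-1)^2.$$

For $s\ge1/2$ this is Taylor's theorem. For smaller $s$, the left side is at most $e$ and the right side is at least $3$. Since $\operatorname{tr}T_r=K_r$, we obtain $\theta\le\prod_r(1+8f_r)\le e^{800h}$.

Let $Q$ project onto the eigenspaces of $T$ below $\lambda_0$. Then $Q\preceq\lambda_0^\alpha T^{-\alpha}$, so each draw satisfies

$$\omega\|Qx\|^2\le\theta\lambda_0^\alpha\le1/(4\ell).$$

Also $\omega\le1$ and $\mathbb EY=I$. By (1), with probability at least $0.98$, both $QYQ\succeq Q/4$ and $\|Y\|\le2+\ell\le2\ell$ hold. For any vector $z$, we then have

$$\|Qz\|^2\le8z^\top Yz+16\ell\|(I-Q)z\|^2,\qquad\|(I-Q)z\|^2\le z^\top Tz/\lambda_0.$$

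Hence $\|z\|^2\le(17\ell/\lambda_0)\,z^\top(T+Y)z$. $\square$

### 3.4 Hamming truncation

Index the product orthonormal basis by $\mathcal J$, equipped with Hamming distance. Label each modal row $x_r$ by a maximizer of $\langle x_r,e_y\rangle^2$, with a fixed rule for ties. This gives each entry $x$ a label $j(x)\in\mathcal J$.

Let $\tilde x$ retain the coordinates of $x$ within distance $k$ of $j(x)$, where

$$k=\big\lceil\log_2(e^{146\cdot2200h}/\lambda^2)\big\rceil=O(\log^2n).$$

Put $F=\sum_x\nu(x)\tilde x\tilde x^\top$.

**Lemma 6 (Truncation error).** We have

$$\sum_x\nu(x)\|x-\tilde x\|^2\le\lambda^4D,\qquad\|I-F\|_F^2\le9\lambda^4D.$$

*Proof.* Let $V_r$ have rows $\sqrt{\nu_r(x_r)}\,x_r^\top$ in the basis $(e_y)$, so that $V_r^\top V_r=I$. Let $V_r'$ keep only the labeled coordinate in each row, and let $V_r''=V_r-V_r'$. The columns of $V_r'$ have disjoint supports and norms at most one. Consequently, $\|V_r''\|\le2$. By definition, $\|V_r''\|_F^2=K_rd_r$.

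For complex $z$ with $|z|=2$, put $V_r(z)=V_r+(z-1)V_r''$ and $A_r=V_r(z)^*V_r(z)$. Then

$$\operatorname{tr}A_r=K_r(1+3d_r),\qquad\|A_r-I\|_F\le(3+3+18)\|V_r''\|_F.$$

Thus $\operatorname{tr}A_r^2\le K_r(1+582d_r)$. The Schatten 4-norm is multiplicative, so

$$\Big\|\bigotimes_rV_r(z)\Big\|_4\le D^{1/4}e^{146\sum_rd_r}.$$

Let $V=\bigotimes_rV_r$. The coefficient of $z^s$ in $\bigotimes_rV_r(z)$ consists of the entries of $V$ at distance exactly $s$ from their row's label. Apply Cauchy's estimate and sum over $s>k$. The truncated matrix $\tilde V$ satisfies $\|V-\tilde V\|_4\le\lambda^2D^{1/4}$.

The first claim follows because $V-\tilde V$ has rank at most $D$. For the second, Hölder's inequality gives

$$\|V^\top V-\tilde V^\top\tilde V\|_F\le\|V-\tilde V\|_4(\|V\|_4+\|\tilde V\|_4)\le3\lambda^2\sqrt D.\qquad\square$$

### 3.5 Residual-squaring rounds and algorithm

Set $W=I+F$ and $\Delta_0=I$. Define

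$$\delta_t=2^{-1-2^t},\qquad c_t=2^{2-t},\qquad t_*=\lceil\log_2\log_2(1/\lambda)\rceil.$$

In round $t=0,\dots,t_*-1$, let

$$p_t(x)=\tilde x^\top\Delta_tW\Delta_t\tilde x/\delta_t.\tag{8}$$

Conditionally on the past, select each entry independently a Poisson number of times with mean $p_t(x)\nu(x)$. Give each selected point weight $\omega=c_t/p_t(x)$, and update

$$Y_t=\sum_{x\text{ selected in round }t}\frac{\tilde x\tilde x^\top}{p_t(x)},\qquad\Delta_{t+1}=\Delta_t(F-Y_t)\Delta_t.\tag{9}$$

All $\Delta_t$ are symmetric. The quantity $\|\Delta_{t+1}\|_F^2$ is the centered, weighted FP of the transformed rows $\Delta_t\tilde x$. Multiplying by $\Delta_t$ on both sides is what allows the batches to shrink.

**Lemma 7 (Residual squaring).** The rounds select at most $72D$ points in expectation, and the expected weight on each $x$ is at most $8\nu(x)$. Their truncated Gram matrix $\tilde S=\sum\omega\tilde x\tilde x^\top$ satisfies

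$$\mathbb E\operatorname{tr}\big(\tilde S+t_*(I-F)^2+\lambda I\big)^{-1}\le33D.$$

*Proof.* Condition on the rounds before $t$, and write $\mathbb E'$ for the conditional expectation. Entries with $p_t(x)=0$ have $\Delta_t\tilde x=0$. Therefore $\mathbb E'\Delta_t(F-Y_t)=0$. For any matrix $B$ determined by the past, the Poisson variance formula gives

$$\begin{aligned}\mathbb E'\|W^{1/2}\Delta_t(F-Y_t)B\|_F^2&=\sum_{p_t(x)>0}\nu(x)\frac{\|W^{1/2}\Delta_t\tilde x\|^2\|B^\top\tilde x\|^2}{p_t(x)}\\&\le\delta_t\operatorname{tr}(B^\top FB)\le\delta_t\|W^{1/2}B\|_F^2.\end{aligned}\tag{10}$$

Let $\eta_t=\mathbb E\|W^{1/2}\Delta_tW^{1/2}\|_F^2$. Lemma 6 gives $\eta_0\le9D$. Taking $B=\Delta_tW^{1/2}$ in (10) gives $\eta_{t+1}\le\delta_t\eta_t$, and hence

$$\eta_t\le9D\,2^{1-t-2^t}=9Dc_t\delta_t.\tag{11}$$

Round $t$ selects at most $\eta_t/\delta_t\le9Dc_t$ points in expectation. It places expected weight at most $c_t\nu(x)$ on $x$. Since $\sum_tc_t\le8$, the first two claims follow.

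Let $\Psi_t$ stack the rows $\sqrt\omega\,\tilde x^\top$ from rounds before $t$, together with $t$ copies of $I-F$. We construct $B_t$ with $B_t\Psi_t=I-\Delta_t$, starting from empty matrices. Equation (9) gives

$$I-\Delta_{t+1}=\big(I+\Delta_t(F-Y_t)\big)(I-\Delta_t)+\Delta_tY_t+\Delta_t(I-F).$$

Thus $B_{t+1}$ can be formed from three blocks:

- the matrix $(I+\Delta_t(F-Y_t))B_t$;
- one column $\Delta_t\tilde x/\sqrt{c_tp_t(x)}$ for each new point;
- the matrix $\Delta_t$.

Put $\sigma_t=\mathbb E\|W^{1/2}B_t\|_F^2$. The first block contributes at most $(1+\delta_t)\sigma_t$, by (10) and the vanishing cross term. Each new column contributes $\delta_t/c_t$, and the last block contributes at most $\eta_t$. Therefore

$$\sigma_{t+1}\le(1+\delta_t)\sigma_t+9D(\delta_t+c_t\delta_t).$$

We have $\sum_t\delta_t<0.41$ and $\sum_tc_t\delta_t<1.3$, so $\sigma_t\le24D$. Equation (11) gives $\eta_{t_*}\le9\lambda D$. Since $W\succeq I$, inequality (2) completes the proof. $\square$

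**Algorithm 1: RFP pilot**

1. Compute $b_r$ and $\beta_r$ in each mode.
2. If the instance is incoherent, return the draws of Lemma 4, one per cell.
3. Draw the modal bases. If (4) fails, return the empty sample.
4. Include each point of $\mathcal J$ with weight one, and include the draws of Lemma 5. Each of these points forms a cell.
5. For each $j\in\mathcal J$, include a cell containing the points with label $j$ from rounds (8)–(9). Compute this cell on request, using the simulation and cutoff of Lemma 8.

## 4. Guarantees and complexity

Only step 5 couples different cells. We first bound its local cost and then combine the estimates.

### 4.1 Local complexity

**Lemma 8 (Local simulation).** In worst-case time $n^{O(\log^4n)}$, a query in step 5 either returns its cell exactly or returns the empty list. If $\tilde S_{\rm lost}$ is the truncated Gram matrix of all omitted points, then

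$$\mathbb E\operatorname{rank}\tilde S_{\rm lost}\le\lambda D.$$

*Proof.* Give each pair consisting of a round and a label its own part of the random tape.

*Dependency radius.* Entries of $F$, $W$, and $Y_t$ vanish at Hamming distance greater than $2k$. By (9), $\Delta_tW\Delta_t$ is a product of $2^{t+1}-1$ matrices with this property. Its submatrix on the radius-$k$ ball around $j$ therefore depends only on earlier points whose labels are within $2^{t+2}k$ of $j$.

Working backward through the rounds, the entire query can be simulated within radius

$$\varrho=2^{t_*+2}k=O(\log^4n).$$

Such a ball contains at most $P=(n+1)^\varrho$ labels.

*Arithmetic cost.* The entries with a fixed label form a Cartesian product. On this set, $\nu(x)$ times any two coordinates of $x$ is a product function. Each entry of $F$ is therefore a sum of at most $P$ products of modal sums.

On a fixed label, $p_t(x)\nu(x)$ is likewise a linear combination of at most $P^2$ product functions. Its total mass and all conditional marginals can be computed in time $P^{O(1)}$. Generate the Poisson count by successive exponential arrivals, and generate each point mode by mode. All matrix products are confined to the ball. The query thus costs $P^{O(1)}$ times one plus the number of generated points.

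*Cutoff.* Return the empty list once more than $72P^2/\lambda$ points have been generated. This gives the stated time bound. The cutoff affects only the output of that query; all queries simulate the same uncut process.

Each point lies in at most $P$ query balls, and the expected number of points is at most $72D$. The expected number of cut-off queries is therefore at most $\lambda D/P$. The truncated rows with a given label span at most $P$ dimensions. This proves the rank bound. $\square$

### 4.2 Approximation guarantee

**Theorem 1 (Near-optimal local tensor sampling).** There is an absolute constant $C$ with the following property. Let $U_1,\dots,U_R$ be arbitrary full-column-rank factors, and let $0<\varepsilon\le1$. In each case below, a local sampler with at most $M$ cells produces, with probability at least $3/4$, a design satisfying

$$|\Omega|\le M,\qquad\operatorname{MSE}(\Omega)\le(1+\varepsilon)\frac{\mathsf a}M\le(1+\varepsilon)\operatorname{OPT}(M).$$

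**(a)** If $M\ge CD/\varepsilon^2$, each cell is computed in time $n^{O(\log^4n)}$.

**(b)** If $M\ge CD\log^2n/\varepsilon^2$, each cell is computed in time $n^{O(1)}$.

In both cases, preprocessing is polynomial in the length of the factor input and in $\log M$.

*Proof.* By Lemma 2, it suffices to construct a $1$-pilot for (a) and a $\log^2n$-pilot for (b). In the incoherent case, Lemma 4 supplies both, with expected weight $112\nu(x)$ on $x$.

Consider the coherent case. The grid contains $x$ with probability $\nu(x)$, and the draws of Lemma 5 place expected weight $\nu(x)$ on it. Together with Lemma 7, this proves (P1) and (P2). Discarding points can only improve these two properties.

For (P3), fix bases satisfying (4). Let $S_1=\sum\omega xx^\top$ be the true Gram matrix of the points returned in step 5. Define

$$N=2\sum\omega(x-\tilde x)(x-\tilde x)^\top+t_*(I-F)^2,$$

where the sum runs over all points of the uncut process. Lemmas 6 and 7 give

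$$\mathbb E\operatorname{tr}N\le(16+9t_*)\lambda^4D\le\lambda^2D.$$

Since $\tilde x\tilde x^\top\preceq2xx^\top+2(x-\tilde x)(x-\tilde x)^\top$,

$$\tilde S+t_*(I-F)^2+\lambda I\preceq2(S_1+\lambda I)+N+\tilde S_{\rm lost}.$$

For $A\succeq\lambda I$ and $N,Z\succeq0$, we have

$$\operatorname{tr}A^{-1}\le\operatorname{tr}(A+N+Z)^{-1}+\frac{\operatorname{tr}N}{\lambda^2}+\frac{\operatorname{rank}Z}{\lambda}.$$

The term involving $N$ follows from the resolvent identity. Adding $Z$ changes the inverse by a matrix of rank at most $\operatorname{rank}Z$ and norm at most $1/\lambda$.

Apply this inequality with $A=2(S_1+\lambda I)$ and $Z=\tilde S_{\rm lost}$. Lemmas 7 and 8 yield

$$\mathbb E\operatorname{tr}(S_1+\lambda I)^{-1}\le2(33+1+1)D=70D.$$

This trace is at most $7000D$ with probability at least $0.99$. By Lemma 5, the full pilot satisfies $S=T+Y+S_1\succeq S_1+\lambda I$ with probability at least $0.98$. Including the probability of (4), we obtain $\operatorname{tr}S^{-1}\le7000D$ with probability at least $0.94$. This proves (a).

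For (b), replace step 5 by $s_*=\lceil\log_4(1/\lambda)\rceil=O(\log^2n)$ independent batches. Batch $s=0,\dots,s_*-1$ has $4D$ draws from $\nu/D$, each with weight $2^{-s}$ and its own cell. The expected total weight on $x$ is at most $8\nu(x)$.

For the analysis, let $Y_s=\frac14\sum xx^\top$ over batch $s$. Set $\Delta_0=I$ and $\Delta_{s+1}=\Delta_s(I-Y_s)$. Independence gives $\mathbb E\|\Delta_s\|_F^2\le4^{-s}D$. Moreover,

$$I-\Delta_{s_*}=\sum_{s<s_*}\Delta_sY_s=B\Psi,$$

where $\Psi$ has rows $2^{-s/2}x^\top$ and $B$ has columns $2^{s/2}\Delta_sx/4$. Thus $\mathbb E\|B\|_F^2\le D/2$. Inequality (2) gives $\mathbb E\operatorname{tr}(S_1+\lambda I)^{-1}\le2D$ for the Gram matrix $S_1$ of these batches. The argument now concludes as in (a). $\square$

## 5. Examples

We report no numerical experiments. Two exact examples show that neither a grid nor independent sampling can give Theorem 1 on its own.

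**Cartesian grids.** Let every factor consist of three unit vectors in $\mathbb R^2$ at angles of $120^\circ$. Then $D=2^R$ and $\mathsf a=4^R$. A modal multiset of size $m$ has MSE at least $4/m$. A nonsingular pair has Gram eigenvalues $1/2$ and $3/2$, so its MSE is $(4/3)(4/2)$.

A nonsingular grid with at most $M=cD$ entries has more than two rows in at most $\log_{3/2}c$ modes. Its MSE is therefore at least

$$(4/3)^{R-\log_{3/2}c}\,\frac{\mathsf a}M.$$

For fixed large $c$, every grid is exponentially worse than the design of Theorem 1. This includes the FP-optimal grid under any cross-mode allocation.

**Independent sampling.** Let every factor be $I_2$. A design has finite MSE only if it contains all $D$ entries. By the coupon-collector bound, independent draws from any fixed distribution need $\Omega(D\log D)=\Omega(nD)$ measurements to succeed with constant probability.

## 6. Conclusion

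For every multilinear model with known full-rank factors, $O(D/\varepsilon^2)$ entries suffice for a $(1+\varepsilon)$-optimal design that can be computed locally in quasi-polynomial time. The dependence of the budget on $D$ is optimal, since fewer than $D$ measurements give infinite MSE. FP enters as a test of modal structure and as a residual that can be squared.

The result permits repeated measurements, and its constants are large. Its dependence on $\varepsilon$ matches [5] but not the $D/\varepsilon$ budget obtained in [6, 7] with full-dimensional computation. It remains open whether polynomial local time and an $O(D)$ budget can be achieved together.
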